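# LPA-SD Revisited: A Short Convergence Proof for Single-Group Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this note, we give a short proof of the convergence theorem of Jiang, Liu, and So for linear programming-assisted subgradient descent (LPA-SD), a method for single-group multicast beamforming. The proof uses two facts: the objective is a maximum of concave quadratic forms, and it is homogeneous of degree two. No derivative of the retraction, Taylor remainder, or linear programming duality is needed. We obtain the original iteration bound for reaching an approximate critical point, with an explicit constant that depends only on the initial objective gap and the first trial step size. The result holds for any unit-norm starting point and any Armijo parameter in $(0,1/2]$. As in the original analysis, the line search tests normalized trial points and the initial active-set tolerance is at least its target value.**

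## I. Introduction

This note concerns the single-group multicast beamforming (SGMB) problem, in which one beamforming vector of prescribed power is chosen to maximize the worst signal-to-noise ratio (SNR) in a group of users. The problem is NP-hard [1], so practical methods aim at good feasible points or at critical points.

Sidiropoulos et al. [1] approached the problem by semidefinite relaxation. Tran et al. [2] solved a sequence of convex programs obtained by linearizing the SNRs, while Gopalakrishnan and Sidiropoulos [3] moved along weighted sums of the SNR gradients. Building on a minimax method of Jiang and Li [4], Jiang, Liu, and So [5] let a linear program (LP) choose the weights and an Armijo rule choose the step size. Their method, LPA-SD, was later applied to robust beamforming by Liu, Wang, and So [6].

The main result of [5], its Theorem 2, states that LPA-SD finds a $(\bar\delta,\sqrt{\bar\epsilon})$-critical point in $O(1/\kappa)$ iterations, where

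$$\kappa=\min\left\{\frac{\tau\theta\bar\epsilon^2}{8L^3},\ \frac{\tau\theta\bar\epsilon\bar\delta}{16L^2}\right\}. \tag{1}$$

Here $\tau,\theta$ are line search parameters and $L$ bounds the norms of the data matrices. The proof in [5], which is the only one we know, composes each SNR with the retraction onto the sphere and estimates the Hessian of the composition along a chord. It justifies the stopping test by LP duality. One could replace the Hessian estimate by the general lemma of Boumal, Absil, and Cartis on compact submanifolds [7, Lemma 4]. However, this moves the work into that lemma, whose statement gives no explicit constant.

In this note, we treat the step and the normalization separately. Before normalization, concavity gives a decrease that is linear in the step size, with no error term. Normalization then divides the whole objective by a scalar given by the Pythagorean theorem. This yields the theorem in a few lines, for the algorithm as specified in Section III.

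The ingredients are classical. Bounding an SNR by its linearization is the basis of [2], and computing a Rayleigh quotient exactly along a gradient step goes back at least to Hestenes and Karush [8]. The nearest-point inequality that replaces duality is the optimality criterion used by Wolfe [9]. Nearly active sets are standard in minimax methods [10], and the final backtracking count is the usual one [11], [7], also used in [5]. Our contribution is the short argument obtained by combining them. None of these results is assumed below.

## II. Problem Formulation

A transmitter with $N$ antennas serves $K$ users. User $k$ has channel $\mathbf h_k\in\mathbb C^N$ and noise variance $\sigma_k^2$. We identify the beamformer $\mathbf w\in\mathbb C^N$ with $\mathbf x=(\operatorname{Re}\mathbf w,\operatorname{Im}\mathbf w)\in\mathbb R^{2N}$ and write the negative of the $k$th SNR as

$$f_k(\mathbf x)=-|\mathbf h_k^H\mathbf w|^2/\sigma_k^2=\mathbf x^T\mathbf A_k\mathbf x,$$

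where $\mathbf A_k$ is real, symmetric, and negative semidefinite. With $\mathbb S=\{\mathbf x:\|\mathbf x\|_2=1\}$, the SGMB problem reads

$$F^*=\min_{\mathbf x\in\mathbb S}F(\mathbf x),\qquad F(\mathbf x)=\max_{1\le k\le K}f_k(\mathbf x). \tag{P}$$

As in [5], let $L>0$ satisfy $L\ge\|\mathbf A_k\|_2$ for all $k$. Then $-L\le F\le0$ on $\mathbb S$.

For $\mathbf x\in\mathbb S$, the projected gradient of $f_k$ is

$$g_k(\mathbf x)=2(\mathbf I-\mathbf x\mathbf x^T)\mathbf A_k\mathbf x=(\mathbf I-\mathbf x\mathbf x^T)(2\mathbf A_k+L\mathbf I)\mathbf x.$$

The eigenvalues of $2\mathbf A_k+L\mathbf I$ lie in $[-L,L]$, so

$$\mathbf x^Tg_k(\mathbf x)=0,\qquad \|g_k(\mathbf x)\|_2\le L. \tag{2}$$

For $\delta>0$, define the $\delta$-active set and the convex hull of its projected gradients by

$$I_\delta(\mathbf x)=\{k:f_k(\mathbf x)\ge F(\mathbf x)-\delta\},\qquad C_\delta(\mathbf x)=\operatorname{co}\{g_k(\mathbf x):k\in I_\delta(\mathbf x)\}.$$

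Following [5], we say that $\mathbf x\in\mathbb S$ is a *$(\delta,\epsilon)$-critical point* of (P) if $C_\delta(\mathbf x)$ contains a vector of norm at most $\epsilon$.

## III. Convergence of LPA-SD

Let $R(\mathbf z)=\mathbf z/\|\mathbf z\|_2$. At $\mathbf x\in\mathbb S$, LPA-SD obtains its direction from

$$\max_{t,\mathbf d}\ t\quad\text{s.t.}\quad \mathbf d\in C_\delta(\mathbf x),\quad g_k(\mathbf x)^T\mathbf d\ge t\ \ \text{for all }k\in I_\delta(\mathbf x). \tag{LP}$$

Writing $\mathbf d$ as a convex combination of the $g_k(\mathbf x)$ gives the LP of [5]. The maximum is attained because $C_\delta(\mathbf x)$ is nonempty and compact. The analysis rests on the following estimate.

**Proposition 1.** *Let $\mathbf x\in\mathbb S$, and let $(t,\mathbf d)$ be feasible for* (LP). *Then $t\le L^2$, and for $0<\alpha\le\delta/(2L^2)$ we have*

$$F(R(\mathbf x-\alpha\mathbf d))\le F(\mathbf x)-\alpha t+\alpha^2L^3.$$

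*Proof.* By (2), we have $\mathbf x^T\mathbf d=0$ and $\|\mathbf d\|_2\le L$. Hence $|g_k(\mathbf x)^T\mathbf d|\le L^2$ for all $k$, and so $t\le L^2$. Since $2\mathbf x^T\mathbf A_k\mathbf d=g_k(\mathbf x)^T\mathbf d$ and $\mathbf d^T\mathbf A_k\mathbf d\le0$, every $k$ satisfies

$$f_k(\mathbf x-\alpha\mathbf d)\le f_k(\mathbf x)-\alpha\,g_k(\mathbf x)^T\mathbf d\le F(\mathbf x)-\alpha t.$$

For $k\in I_\delta(\mathbf x)$, the second inequality follows from the constraint in (LP). For the other $k$, it holds because $F(\mathbf x)-f_k(\mathbf x)>\delta\ge2\alpha L^2\ge\alpha\,(t-g_k(\mathbf x)^T\mathbf d)$.

Now put $\mathbf y=R(\mathbf x-\alpha\mathbf d)$. Since $F$ is homogeneous of degree two, $\|\mathbf x-\alpha\mathbf d\|_2^2=1+\alpha^2\|\mathbf d\|_2^2$, and $F(\mathbf y)\ge-L$, we get

$$F(\mathbf y)-\alpha^2L^3\le(1+\alpha^2\|\mathbf d\|_2^2)\,F(\mathbf y)=F(\mathbf x-\alpha\mathbf d)\le F(\mathbf x)-\alpha t.\qquad\square$$

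Algorithm 1 states the method according to the three cases described in [5, Section III]. Section IV explains two places where the printed version needs care.

---

**Algorithm 1** LPA-SD for Problem (P)

**Input:** $\mathbf x^0\in\mathbb S$, $\ \bar\epsilon>0$, $\ \delta_0\ge\bar\delta>0$, $\ 0<\gamma\le1$, $\ 0<\theta<1$, $\ 0<\tau\le1/2$.

Set $s=0$ and $\delta=\delta_0$. Repeatedly compute an optimal solution $(t^*,\mathbf d^s)$ of (LP) at $\mathbf x^s$ and act as follows.

1) If $t^*\le\bar\epsilon$ and $\delta\le\bar\delta$, return $\mathbf x^s$.

2) If $t^*>\bar\epsilon$, let $\beta_s$ be the first $\alpha$ among $\gamma,\gamma\theta,\gamma\theta^2,\ldots$ such that
$$F(R(\mathbf x^s-\alpha\mathbf d^s))\le F(\mathbf x^s)-\tau\alpha t^*. \tag{3}$$
Set $\mathbf x^{s+1}=R(\mathbf x^s-\beta_s\mathbf d^s)$ and increase $s$ by one.

3) If $t^*\le\bar\epsilon$ and $\delta>\bar\delta$, halve $\delta$.

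---

**Theorem 1.** *Algorithm 1 returns a $(\bar\delta,\sqrt{\bar\epsilon})$-critical point $\mathbf x^S$ of* (P). *With $D=F(\mathbf x^0)-F^*$ and $\kappa$ as in* (1), *the number of iterations satisfies*

$$S\le\frac1\kappa\,\max\left\{\frac D4,\ \frac1{8\gamma}\right\}. \tag{4}$$

*In particular, $S=O(1/\kappa)$, with a constant that depends only on $D$ and $\gamma$.*

*Proof.* Since $\delta$ is halved only when it exceeds $\bar\delta$, Case 3 occurs at most $\lceil\log_2(\delta_0/\bar\delta)\rceil$ times, and $\delta>\bar\delta/2$ throughout.

Consider Case 2, where $\bar\epsilon<t^*\le L^2$, and set

$$\bar\alpha=\min\left\{\frac{\bar\epsilon}{2L^3},\ \frac{\bar\delta}{4L^2}\right\}.$$

If $0<\alpha\le\bar\alpha$, then Proposition 1 applies and $\alpha^2L^3\le\alpha t^*/2$, so (3) holds. Thus the line search stops, and any rejected trial step exceeds $\bar\alpha$. This gives $\beta_s\ge\min\{\theta\bar\alpha,\gamma\}$. By (1), we have $\tau\bar\epsilon\theta\bar\alpha=4\kappa$, and also $\tau\bar\epsilon\ge8L\kappa$ because $\bar\epsilon<L^2$. Therefore

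$$F(\mathbf x^s)-F(\mathbf x^{s+1})\ge\tau\bar\epsilon\beta_s\ge\kappa\min\{4,\ 8\gamma L\}.$$

These decreases sum to at most $D$, and $D\le L$. Hence the number of occurrences of Case 2 obeys (4), and the algorithm ends in Case 1.

At that point, let $\mathbf p$ be the vector of least norm in $C_\delta(\mathbf x^S)$. For any $\mathbf g\in C_\delta(\mathbf x^S)$, the function $\xi\mapsto\|\mathbf p+\xi(\mathbf g-\mathbf p)\|_2^2$ on $[0,1]$ is smallest at $\xi=0$, so $\mathbf g^T\mathbf p\ge\|\mathbf p\|_2^2$. Thus $(\|\mathbf p\|_2^2,\mathbf p)$ is feasible for (LP), and $\|\mathbf p\|_2^2\le t^*\le\bar\epsilon$. Finally, $\delta\le\bar\delta$ gives $\mathbf p\in C_{\bar\delta}(\mathbf x^S)$. $\square$

## IV. Comparison with the Original Result

Theorem 1 is [5, Theorem 2] with its constant made explicit. The argument in [5] bounds the decrease per iteration, so its constant also contains the gap $D$. Some dependence on $\gamma$ is unavoidable, because one iteration moves the point by at most $\gamma L$. When $\gamma L\ge1/2$, our proof gives a decrease of $4\kappa$ per iteration, compared with the $\kappa$ stated in [5]. We also note that the Hessian formula for $f_k\circ R$ used in [5] omits the second derivatives of $R$. A complete proof along that route has to bound these as well, whereas Proposition 1 never differentiates $R$.

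Two printed details of [5] differ from the method that is analyzed there.

First, the Armijo test displayed in [5] omits $R$, although both the proof and the implementation in [5, Section IV] evaluate the normalized point. The theorem is false without $R$. To see this, take $K=1$, $N=2$, $\mathbf h_1=(\sqrt2,0)$, $\sigma_1=\gamma=1$, and $\bar\epsilon<3$. We suppress the imaginary coordinates, which remain zero, so that $F(\mathbf x)=-2x_1^2$. At the points $\mathbf x_\pm=(\sqrt3/2,\pm1/2)$, we have

$$\mathbf d=(-\sqrt3/2,\pm3/2),\qquad t^*=3,\qquad \mathbf x_\pm-\mathbf d=2\mathbf x_\mp.$$

The unnormalized test accepts $\alpha=1$, since $-6\le-3/2-3\tau$. The iterates then alternate between $\mathbf x_+$ and $\mathbf x_-$ forever.

Second, the pseudocode in [5] encloses the stopping test in a loop guarded by $\delta\ge\bar\delta$. Taken literally, it could return only when $\delta$ equals $\bar\delta$ exactly. The three cases in the text of [5], which we follow, do not have this defect. The two versions coincide when $\delta_0/\bar\delta$ is a power of two.

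## V. Conclusion

We have reproved the iteration bound for LPA-SD, with a normalized line search, using concavity, homogeneity, and a nearest-point inequality. The constant in the bound is explicit and involves $N$ and $K$ only through $L$ and the initial gap. We have not addressed whether the dependence on $\bar\epsilon$ and $\bar\delta$ is sharp.
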